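\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Mixed Equilibria of Interval Scheduling Games: Non-existence, and Undecidability with Release Times and Due Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an interval scheduling game, each player places the jobs of one color on a continuous time line. A machine then covers a maximum-weight set of jobs in which different colors do not overlap. Such games need not have a pure Nash equilibrium. We ask whether randomization restores stability.

For games with rational data, it does if at most one player owns jobs that differ in length or in time window. In general it does not: we give a game with two players, five jobs and no release times or due dates that has no mixed Nash equilibrium, and no $\eps$-equilibrium for small enough $\eps>0$. When release times and due dates are allowed, the existence of a mixed Nash equilibrium is undecidable, and in fact $\Pi^0_1$-complete, already for three players.

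\vspace{0.2cm}
{\bf keywords:} Interval scheduling, Mixed equilibria, Discontinuous games, Undecidability.
\end{abstract}

\section{Introduction}
Many scheduling games lack a pure Nash equilibrium, and the usual remedy is to let the players randomize. Vijayalakshmi, Schr\"oder and Tamir \cite{VST26} recently introduced a scheduling game for which it is not clear that this remedy works. Their game models users competing for the beam of an antenna. Every user chooses time intervals for its requests, and the antenna, which points at one user at a time, serves the most valuable set of requests that it can.

Time in this game is continuous, and an arbitrarily short overlap can change the machine's whole decision. Nash's theorem therefore does not apply. Moreover, a player may want an overlap: by placing one job across an opponent's job, it can free the machine for another of its own. Two players may then compete to create ever shorter overlaps.

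We study three questions. First, which games are guaranteed to have a mixed equilibrium? Second, can the competition just described rule out all mixed equilibria? Third, can an algorithm tell whether a given game has one?

\section{Model}
We follow \cite{VST26}. A game has $n$ jobs, $c$ players and a horizon $[0,T)$. Player $i$ owns the set $J_i$ of jobs of color $i$. Job $j$ has a length $p_j>0$, a weight $w_j>0$ and a \emph{window} $[r_j,d_j)\subseteq[0,T)$ of length at least $p_j$. A strategy of player $i$ selects an interval $[s_j,s_j+p_j)$ inside the window for every $j\in J_i$. All data are rational.

A set of jobs is \emph{compatible} if no two of its jobs of different colors overlap. The machine \emph{covers} a compatible set of maximum weight, breaking ties by a fixed order on the subsets of jobs. The utility $u_i$ is the covered weight of color $i$. Our negative results do not depend on the tie-breaking rule.

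The class of all these games is $\G_{real\text{-}time}$. We write $\G_{basic}$ for the main model of \cite{VST26}, in which every window is $[0,T)$. A player is \emph{simple} if all its jobs have the same length and the same window.

A mixed strategy is a Borel probability measure on strategies, and players randomize independently. A mixed profile is an \emph{$\eps$-NE} if no player can raise its expected utility by more than $\eps$ by deviating. A \emph{mixed NE} is a $0$-NE. In a mixed NE, almost every strategy played is a best response.

\begin{example}
Example 2.1 of \cite{VST26} has $T=4$ and no pure NE. Each of its two players has one movable job, of length $1$. The utilities are $(4,0)$ if these jobs overlap and $(2,3)$ otherwise. Let player 1 start its job at $3/4$ or $9/4$, and player 2 at $0$ or $3$, with equal probabilities. The jobs overlap with probability $1/2$. Player 1 cannot raise this probability and player 2 cannot lower it, so the profile is a mixed NE.
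\end{example}

\subsection{Our Results}
Theorem \ref{thm:simple} shows that a mixed NE exists if at most one player is not simple. This covers the example above and the instances used in \cite{VST26} to prove that pure equilibrium existence is NP-hard.

The condition cannot be relaxed to two players. Theorem \ref{thm:none} presents a game in $\G_{basic}$ with two players and five jobs that has no mixed NE.

Theorem \ref{thm:limit} shows that a game has a mixed NE whenever it has an $\eps$-NE for every $\eps>0$. Hence the five-job game has no $\eps$-NE for some $\eps>0$. In particular, the equilibria obtained by restricting it to finer and finer time grids remain a fixed amount away from stability. We also deduce that non-existence always has a finite certificate (Proposition \ref{prop:core}).

Finally, Theorem \ref{thm:undec} shows that the existence of a mixed NE is $\Pi^0_1$-complete for three-player games in $\G_{real\text{-}time}$. That is, it is equivalent to the non-halting problem. This holds even if only ten jobs can be moved. The reduction needs windows, and we leave decidability for $\G_{basic}$ open.

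\subsection{Related Literature}
The closest work is \cite{VST26}, which treats pure equilibria. In $\G_{basic}$, these exist if each player has one job or all jobs have unit length, and deciding their existence is strongly NP-hard for two players. NP-hardness of pure equilibrium existence is also known for other scheduling games \cite{Abe16,VST21}. We know of no earlier result on mixed equilibria of interval scheduling games.

Sion and Wolfe \cite{SW57} gave the classical example of a piecewise constant game without a mixed equilibrium. Our five-job game shares with it the idea of a race toward a boundary that neither player wants to reach. Here the race has to arise from lengths and weights alone. Sufficient conditions for existence in discontinuous games appear in \cite{DM86,Ren99}, and were recently applied to a timing game in \cite{MSM26}. Simon and Zame \cite{SZ90} obtain existence by changing the utilities at the discontinuities.

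Undecidability is known for equilibria with prescribed payoffs in games of infinite duration \cite{UW09}, whereas our game has one simultaneous move. The equilibrium conditions in our reduction resemble a Skorokhod problem, which Gamarnik and Katz \cite{GK10} showed can simulate a counter machine. We reduce from the infinite Post correspondence problem \cite{Ruo85,Fin15}, with the usual coding of words by numbers \cite{Pat70}. Our layout of jobs in three colors borrows the idea behind three-page book embeddings of subdivided graphs \cite{BK79}.

\section{At Most One Non-simple Player}
We first show that a simple player has no reason to seek an overlap.

\begin{claim}\label{cl:stack}
Let player $i$ be simple, and let $j\in J_i$ be covered in some profile. Suppose that $i$ moves all its jobs to one interval $I$, and that every job of another color that overlaps $I$ overlapped $j$ before the move. Then all of $J_i$ is covered.
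\end{claim}
\begin{proof}
Let $\mathcal A$ and $\mathcal A'$ be the covered sets before and after the move. The set $\mathcal A$ remains compatible. If $\mathcal A'$ avoided $J_i$, it too would be compatible in both profiles. The machine's fixed preferences would then give $\mathcal A'=\mathcal A$, contradicting $j\in\mathcal A$. So $\mathcal A'$ contains a job of $J_i$, and by optimality all of them.
\end{proof}

\begin{theorem}\label{thm:simple}
Every game in $\G_{real\text{-}time}$ with at most one non-simple player has a mixed NE.
\end{theorem}
\begin{proof}
Scale time so that all lengths and window endpoints are integers, and let players $2,\dots,c$ be simple. Consider the finite game in which player 1 starts its jobs at multiples of $1/2$, and every other player starts all its jobs at one integer time. Take a mixed NE of this game. Modify it as follows: player 1 independently draws one uniform $\theta\in(0,1)$ and replaces every start time $k+1/2$ by $k+\theta$.

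Whether a job overlaps a job with integer endpoints depends only on the integer part of its start time and on whether that time is an integer. Hence the utilities are unchanged, and player 1 has no beneficial deviation.

Consider a deviation of a player $i\ge2$, in which job $j$ starts at $k+\tau$ with $k$ an integer and $0\le\tau<1$. All endpoints of the other players' jobs have fractional part $0$ or $\theta$. If $\theta>\tau$, each such job that overlaps $[k,k+p_j)$ also overlaps $j$. If $\theta<\tau$, the same holds for $[k+1,k+1+p_j)$. Placing all of $J_i$ at an integer time yields at most the equilibrium utility $V_i$, whatever $\theta$ is. Conditioning on $\theta$ and using Claim \ref{cl:stack}, we get $w(J_i)\Pr[j\text{ is covered}]\le V_i$, where $w(J_i)$ is the total weight of $J_i$. Averaging over $j$ with weights $w_j/w(J_i)$ shows that the deviation yields at most $V_i$.
\end{proof}

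\section{Two Non-simple Players}
Let $G_0\in\G_{basic}$ be the following game with $T=7$.
\begin{center}
\begin{tabular}{l|ccccc}
job & $X$ & $H$ & $A$ & $B$ & $S$\\\hline
player & 1 & 2 & 1 & 2 & 1\\
length & 1 & 3 & 4 & 1 & 7\\
weight & 80 & 40 & 20 & 2 & 1
\end{tabular}
\end{center}
Informally, player 2 hides $H$ at one end of the horizon, and player 1 tries to catch it with $X$. Player 2 would like to move $H$ slightly inward, since this displaces $A$ and makes room for $B$. Player 1 answers by moving $X$ closer to the center, and player 2 then makes its move smaller.

\begin{theorem}\label{thm:none}
The game $G_0$ has no mixed NE.
\end{theorem}
\begin{proof}
Each weight exceeds the sum of the smaller ones, so the machine selects jobs greedily in the order $X,H,A,B,S$. In particular, $X$ is always covered, and $S$ is covered exactly when $H$ and $B$ are not. Let $\eta=1/20$. Up to positive affine transformations, the utilities are $\one_A+\eta\one_S$ and $\one_H+\eta\one_B$, where $\one_j$ indicates that $j$ is covered. Assume that a mixed NE exists, and let $V_1,V_2$ be its expected utilities on this scale.

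Job $H$ is \emph{left} if it occupies $[0,3)$, \emph{right} if it occupies $[4,7)$, and \emph{inner} otherwise. Job $A$ is \emph{left} at $[0,4)$ and \emph{right} at $[3,7)$. Let $s$ be the start time of $X$. Then $X$ overlaps a left $H$ if and only if $s<3$, and a right $H$ if and only if $s>3$. Put
\[
\lambda=\Pr[s<3],\quad \kappa=\Pr[s=3],\quad \pi_L=\Pr[H\text{ left}],\quad \pi_R=\Pr[H\text{ right}].
\]

A strategy of player 1 is \emph{regular} if $A$ is left and $s\le3$, or $A$ is right and $s\ge3$. If $A$ and $H$ are both covered, they lie at opposite ends, and the strategy of player 1 is regular. A \emph{left split} is a strategy of player 2 with $H$ left and $B\subseteq[4,7)$. A \emph{right split} is its mirror image. Against a right $A$, a left split never gets $B$ covered.

Player 1 can place $A$ left and let $s$ increase to $3$. In the limit, $X$ overlaps every $H$ that is not right. Hence
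\begin{equation}\label{eq:1}
V_1\ge1+\eta\Pr[H\text{ is not right and }B\text{ meets }[0,4)],
\end{equation}
and the mirror inequality holds too. Player 2 can place $H$ at either end with $B$ inside it, so
\begin{equation}\label{eq:2}
V_2\ge(1+\eta)\max\{1-\lambda,\ \lambda+\kappa\}.
\end{equation}
In particular, every best response of player 2 gets $H$ covered with probability at least $(1-\eta)/2$.

\begin{claim}\label{cl:reg}
Player 1 almost surely plays a regular strategy. Moreover, $\kappa=0$, $1/3<\lambda<2/3$ and $\pi_L+\pi_R>0$.
\end{claim}
\begin{proof}
{\bf Case 1: $\pi_L,\pi_R>\eta$.} Job $X$ misses at least one end position of $H$. An irregular strategy therefore yields less than $(1+\eta)(1-\eta)<1$, so by \eqref{eq:1} player 1 is almost surely regular.

A regular strategy with $A$ left gets $S$ covered only on the event in \eqref{eq:1}. It is thus a best response only if it gets $A$ covered with probability $1$. The same holds with $A$ right, so $A$ is almost surely covered. A covered inner $H$ displaces $A$, and best responses get $H$ covered with positive probability. Therefore $H$ is almost surely not inner.

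Suppose that $\kappa>0$. A strategy with $s=3$ almost surely misses $H$, so $V_1\le1$. By \eqref{eq:1} and its mirror image, player 2 almost surely plays a split. Hence some left split and some right split are best responses. The left split yields at most $1-\lambda+\eta\Pr[A\text{ left}]$, so \eqref{eq:2} gives $\Pr[A\text{ left}]\ge1-\lambda$. Similarly, $\Pr[A\text{ right}]\ge\lambda+\kappa$. These add up to $1\ge1+\kappa$, a contradiction.

Thus $\kappa=0$. Both end positions of $H$ occur in best responses, so both $\lambda$ and $1-\lambda$ are at least $(1-\eta)/2>1/3$.

{\bf Case 2: $\min\{\pi_L,\pi_R\}\le\eta$.} By symmetry, let $\pi_R\le\eta$. Since $V_1\ge1$, job $A$ is uncovered with probability at most $\eta$. So $\frac{1-\eta}2\Pr[H\text{ inner}]\le\eta$, which gives $\Pr[H\text{ inner}]\le3\eta$ and $\pi_L\ge1-4\eta$. As a left $H$ occurs in a best response, $\Pr[s\ge3]>0$.

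A strategy with $s\ge3$ gets $S$ covered with probability at most $4\eta$. Hence $V_1\le1+4\eta^2$, and by \eqref{eq:1} left splits have probability at least $1-8\eta$. If such a strategy does not place $A$ right, it yields at most $4\eta(1+\eta)<1$. So, almost surely, $s\ge3$ implies that $A$ is right.

It follows that a left split gets $B$ covered only when $s<3$, and so
\begin{equation}\label{eq:3}
V_2\le1-\lambda+\eta\lambda .
\end{equation}
The two bounds in \eqref{eq:2} now give $\lambda\ge1/2$ and $(1+\eta)\kappa\le1-2\lambda$. Hence $\lambda=1/2$, $\kappa=0$, and \eqref{eq:3} is tight. Tightness means that $B$ is almost surely covered when a left split meets a strategy with $s<3$. So almost every strategy with $s<3$ gets $S$ covered with probability at most $8\eta$.

If such a strategy is irregular, it yields at most $1-\pi_R+8\eta^2$. Placing $A$ right and letting $s$ increase to $3$ yields, in the limit, at least $1-\pi_R+\eta(1-8\eta)$. This is more, because $\eta<1/16$. So player 1 is almost surely regular.
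\end{proof}

By Claim \ref{cl:reg} and symmetry, we may assume that some best response of player 2 places $H$ left. Against it, $A$ is almost surely covered: at $[0,4)$ with probability $\lambda$, and at $[3,7)$ otherwise. Job $B$ meets at least one of these intervals, so $V_2<1-\lambda+2\eta/3$.

Now let player 2 place $H$ at $[\delta,3+\delta)$, and $B$ at $[4,5)$ or $[6,7)$ with equal probabilities. If $s<3$, then $B$ is covered. If $s\ge3+\delta$, then $H$ is covered and displaces $A$, and $X$ overlaps at most one of the two positions of $B$. As $\delta$ decreases to $0$, the resulting lower bound on the utility tends to
\[
1-\lambda+\eta\Big(\lambda+\frac{1-\lambda}2\Big)>1-\lambda+\frac{2\eta}3>V_2 .
\]
So player 2 has a beneficial deviation.
\end{proof}

\section{Approximate Equilibria}
In this section we scale time so that lengths and window endpoints are integers, and write $\theta_j\in[0,1)$ for the fractional part of $s_j$. Once the integer parts are given, feasibility depends only on which $\theta_j$ are zero. The utilities depend only on the signs of $\theta_j-\theta_{j'}$ for jobs of \emph{different} colors. For a mixed profile, let $\nu$ be the average of the $n$ distributions of the $\theta_j$.

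\begin{claim}\label{cl:phi}
Let $\phi:[0,1)\to[0,1)$ be strictly increasing, with $\phi(0)=0$. Applying $\phi$ to all fractional parts maps an $\eps$-NE to an $\eps$-NE.
\end{claim}
\begin{proof}
Feasibility and utilities are unchanged. We imitate a deviation from the new profile in the old one, job by job. A fractional part $\tau=\phi(t)$ is imitated by $t$. If $\tau$ is not in the range of $\phi$, then $\{t:\phi(t)<\tau\}$ is $[0,b)$ or $[0,b]$ for some $b$. Use a point slightly below $b$ in the first case and slightly above $b$ in the second. The probability that a comparison with an opponent's job changes can be made arbitrarily small.
\end{proof}

\begin{theorem}\label{thm:limit}
If a game in $\G_{real\text{-}time}$ has an $\eps$-NE for every $\eps>0$, then it has a mixed NE.
\end{theorem}
\begin{proof}
For each $m$, take a $(1/m)$-NE and apply Claim \ref{cl:phi} with
\[
\phi(t)=\tfrac15\big(1+t+\nu[0,t)+\nu[0,t]\big)\qquad(t>0).
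\]
Call the result $\mu^m$, its fractional parts $\theta^m_j$, and their average distribution $\nu^m$. Since $\phi(t')-\phi(t)\ge\nu[t,t']/5$ for $t<t'$, an interval of length $\delta$ that contains two points of the range of $\phi$ has $\nu^m$-mass at most $5\delta$. This has two consequences.
\begin{enumerate}
\item[(a)] If an interval of length $\delta$ has $\nu^m$-mass above $5\delta$, all its mass is at one point.
\item[(b)] For jobs of different colors, $\Pr[0<\theta^m_{j'}-\theta^m_j<\delta]\le5n\delta$, as one sees by conditioning on $\theta^m_j$.
\end{enumerate}

The profiles $\mu^m$ use only feasible strategies with fractional parts in $\{0\}\cup[1/5,4/5]$, and these form a compact set. Pass to a subsequence that converges weakly to a profile $\mu$. By Skorokhod's representation theorem, we may assume that the integer and fractional parts converge almost surely, independently across players. A strict inequality between two limits eventually holds along the sequence. By (b), the probability that two jobs of different colors are tied in the limit but not at stage $m$ tends to $0$. Hence $u_i(\mu^m)\to u_i(\mu)$.

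Fix a deviation $\sigma_i$ from $\mu$. For each of its fractional parts $\tau$ we choose a point $\tau_m$. If $\tau=0$, or $\tau$ is not an atom of the limit of $\nu^m$, let $\tau_m=\tau$. Otherwise, (a) applies to a small fixed neighborhood of $\tau$ for all large $m$. Let $\tau_m$ be the point that carries its mass. Then $\tau_m\to\tau$, and almost surely $\theta^m_j\to\tau$ implies $\theta^m_j=\tau_m$ for large $m$.

In both cases, the sign of $\theta^m_j-\tau_m$ converges almost surely to the sign of $\theta_j-\tau$. The resulting deviations $\sigma^m_i$ are feasible and satisfy
\[
u_i(\sigma_i,\mu_{-i})=\lim_m u_i(\sigma^m_i,\mu^m_{-i})\le\lim_m\big(u_i(\mu^m)+1/m\big)=u_i(\mu).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:core}
The games in $\G_{real\text{-}time}$ without a mixed NE form a recursively enumerable set.
\end{proposition}
\begin{proof}
Let $W$ be the total weight. Test $m$ asks whether there is a $(2n^3W/m)$-NE whose start times are multiples of $1/(2m)$. Only deviations to multiples of $1/(4m)$ need checking. The test is thus a finite system of polynomial inequalities, which is decidable by Tarski's theorem. If all tests succeed, Theorem \ref{thm:limit} gives a mixed NE.

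Conversely, take a mixed NE. Choose $0=t_0<\dots<t_r=1$, with $r\le m$, such that each open interval $(t_k,t_{k+1})$ has $\nu$-mass at most $1/m$. Move every fractional part in such an interval to its midpoint. Each comparison between jobs of different colors changes with probability at most $n/m$, also when one player deviates. So we obtain a $(2n^3W/m)$-NE with at most $2m$ fractional values, counting $0$. By Claim \ref{cl:phi}, test $m$ succeeds. Hence a game has no mixed NE if and only if some test fails.
\end{proof}

\section{Jobs with Release Times and Due Dates}
An instance of the \emph{infinite Post correspondence problem} ($\omega$-PCP) is a finite list of pairs $(\alpha^1_\ell,\alpha^2_\ell)$ of non-empty words over $\{0,1\}$. A solution is an infinite sequence $\ell_1,\ell_2,\dots$ such that $\alpha^1_{\ell_1}\alpha^1_{\ell_2}\cdots=\alpha^2_{\ell_1}\alpha^2_{\ell_2}\cdots$. The existence of a solution is undecidable \cite{Ruo85} and $\Pi^0_1$-complete \cite{Fin15}.

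\begin{theorem}\label{thm:undec}
Deciding whether a game in $\G_{real\text{-}time}$ has a mixed NE is $\Pi^0_1$-complete. This holds even if $c=3$ and all but ten jobs fill their windows.
\end{theorem}

Membership is Proposition \ref{prop:core}. Hardness follows from Propositions \ref{prop:pcp} and \ref{prop:embed}, which pass through the following intermediate game.

In an \emph{order game}, each of three players chooses a label $a_i$ from a finite set $L_i$. Players 1 and 2 also choose times $x,y\in[0,1]$, respectively. The utilities are arbitrary rational numbers $U_i(a_1,a_2,a_3,z)$, where $z=\one[x\le y]$. One label of player 3 is called \emph{silent}, and the others are \emph{alarms}. A mixed NE is \emph{quiet} if player 3 is almost surely silent.

\subsection{From Words to Order Games}
The idea is that each of players 1 and 2 spells an infinite word with its probabilities. Their utilities force them to advance in turns and to use the same indices.

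\begin{proposition}\label{prop:pcp}
Given an instance of $\omega$-PCP, one can compute an order game that has a quiet NE if and only if the instance has a solution.
\end{proposition}
\begin{proof}
Define a directed graph $(K,E)$. Its vertices are $*$ and all pairs $(\ell,h)$ with $h\in\{0,1\}$. There are arcs from $*$ to every $(\ell,1)$, and from every $(\ell,h)$ to every $(\ell',1-h)$. The graph has no loops, and its infinite walks from $*$ correspond to index sequences.

For an arc $e$ entering $(\ell,h)$ and $i=1,2$, let $\rho^i_e=3^{-|\alpha^i_\ell|}$, and let $b^i_e$ be the number written $0.\alpha^i_\ell$ in base $3$. For $F\in\mathbb R^E$ and $k\in K$, put
\[
\Phi^i_k(F)=\tfrac14\one[k=*]+\sum_{e\text{ enters }k}\rho^i_eF_e-\sum_{e\text{ leaves }k}F_e .
\]
Let $L_1=L_2=E\cup K\cup\{\text{idle}\}$. Given mixed strategies, let
\[
F^1_e(t)=\Pr[a_1=e,\ x\le t],\qquad F^2_e(t)=\Pr[a_2=e,\ y<t],\qquad \bar F^i_e=\Pr[a_i=e].
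\]
We call $f^i_k(t)=\Phi^i_k(F^i(t))$ the \emph{stock} of player $i$ at $k$. The expected cost, that is, negative utility, of choosing a label at time $t$ is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & arc $(k,k')$ & vertex $k$ & idle\\\hline
player 1 & $\sum_{v\ne k}f^2_v(t)$ & $f^2_k(t)$ & $0$\\[2pt]
player 2 & $\sum_{v\ne k'}f^1_v(t)$ & $f^1_k(t)$ & $0$
\end{tabular}
\end{center}
These are expectations of functions of $(a_1,a_2,z)$: substitute $(1-z)\one[a_2=e]$ for $F^2_e(t)$, and $z\one[a_1=e]$ for $F^1_e(t)$.

Player 3 monitors the conditions
\begin{equation}\label{eq:ref}
\Pr[a_i=\text{idle}]\ge\tfrac12\ \text{ and }\ \Phi^i(\bar F^i)=0\ \ (i=1,2),\qquad \sum_eb^1_e\bar F^1_e=\sum_eb^2_e\bar F^2_e .
\end{equation}
They amount to finitely many inequalities $\mathbb E[g(a_1,a_2)]\le0$. Player 3 has one alarm with utility $g$ for each, and silence has utility $0$. So silence is a best response exactly when \eqref{eq:ref} holds. In that case, idling has positive probability and cost $0$. Therefore a profile with player 3 silent is a mixed NE if and only if \eqref{eq:ref} holds, all stocks are non-negative at all times, and almost every move played has cost $0$.

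Assume that the instance has a solution, with walk $e_1,e_2,\dots$. Fix times $0<x_1<y_1<x_2<y_2<\dots<1/2$. Player $i$ plays $e_r$ at its $r$-th time with probability
\[
m^i_r=\tfrac14\rho^i_{e_1}\cdots\rho^i_{e_{r-1}},
\]
and idles otherwise. These probabilities sum to at most $3/8$. Between its $r$-th and $(r+1)$-st times, the stock of player $i$ is $m^i_{r+1}$ at the head of $e_r$ and zero elsewhere. So the stocks are non-negative and tend to zero, and all moves played cost $0$. Finally,
\begin{equation}\label{eq:val}
4\sum_eb^i_e\bar F^i_e=0.\alpha^i_{\ell_1}\alpha^i_{\ell_2}\cdots\quad\text{in base }3 .
\end{equation}
Thus \eqref{eq:ref} holds, and we have a quiet NE.

Conversely, take a quiet NE. We first make the stocks continuous. Stretch the time axis, replacing each time at which a player has an atom by two consecutive intervals, with finite total length over all such times. Spread the atom of player 1 uniformly over the first interval, and that of player 2 over the second. The order of the moves, and hence the cost of each move played, is unchanged. The new stock vectors lie in the closed convex hull of the old ones, $\Phi^i(0)$ and $\Phi^i(\bar F^i)$. So they are non-negative. They now run continuously from $\Phi^i(0)$ to $0$.

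Say that a player \emph{uses} an arc in a time interval if it plays the arc there with positive probability. Since moves played cost $0$, we have two rules.
\begin{enumerate}
\item[(i)] While $f^2_k>0$, player 1 uses only arcs leaving $k$.
\item[(ii)] While $f^1_k>0$, player 2 uses only arcs entering $k$.
\end{enumerate}

Suppose that at time $t$ both stocks are positive at $k$ and zero elsewhere. This holds initially with $k=*$. Let $t'$ be the first later time with $f^1_k=0$. During $[t,t')$, player 2 can use only arcs entering $k$. Their tails have no stock and receive none, so it uses no arc. By (i), player 1 therefore spends its whole stock on arcs leaving $k$.

Let $t''>t'$ be the first later time with $f^2_k=0$. During $[t',t'')$, player 1 can use only arcs leaving $k$, where it has no stock. So it uses no arc, and $f^1$ is constant and non-zero. Player 2 uses some arc in this interval, so by (ii) the support of $f^1$ is a single vertex $k'$. Thus player 1 used only $(k,k')$. Player 2 also uses only $(k,k')$, since the other arcs entering $k'$ have tails without stock. At time $t''$, both stocks are positive at $k'$ and zero elsewhere.

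By induction, both players follow one infinite walk, with the probabilities $m^i_r$. After these rounds all stocks are zero. No further arc is used, since this would make the total stock negative. Hence \eqref{eq:val} holds, and by \eqref{eq:ref} the two numbers are equal. Base-$3$ expansions with digits in $\{0,1\}$ are unique, so the walk is a solution.
\end{proof}

\subsection{From Order Games to Scheduling Games}
We now let the machine evaluate the utilities of an order game. An alarm will open an interval in which players 1 and 2 play $G_0$.

\begin{proposition}\label{prop:embed}
Given an order game $\Gamma$, one can compute a three-player game $G\in\G_{real\text{-}time}$ with ten movable jobs that has a mixed NE if and only if $\Gamma$ has a quiet NE.
\end{proposition}
\begin{proof}
Scale the utilities of $\Gamma$ to $[0,1]$. A \emph{track} is a tuple $o=(o_1,o_2,o_3,z)$ with $o_i\in L_i\cup\{\bot\}$ and $z\in\{0,1\}$. Its \emph{rank} is the number of $i$ with $o_i\ne\bot$. We represent each track by a sequence of colored intervals, called \emph{tiles}.

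\begin{claim}\label{cl:tiles}
One can compute a rational $D$ and tiles with rational endpoints such that the following hold.
\begin{enumerate}
\item[(T1)] The tiles of $o$ partition an interval. It starts at $3$ if $z=1$ and at $0$ otherwise. It ends at $D$ if $o_3$ is an alarm and at $D+7$ otherwise. The inner breakpoints of all tracks are distinct and lie in $(3,D)$.
\item[(T2)] Any two tiles of the same color are nested or disjoint. Consecutive tiles of a track differ in color, and first and last tiles have color $3$.
\item[(T3)] There are disjoint intervals $Z_1,Z_2,Z_3\subset(3,D)$. Each $Z_i$ contains disjoint intervals $Z_{i,a}$, for $a\in L_i$, and each of these contains a unit interval, its \emph{core}. Exactly one tile of color $i$ of each track meets $Z_i$; we call it the track's $i$-th \emph{gate}. If $o_i=\bot$, the gate contains $Z_i$. If $o_i=a$, it lies in $Z_{i,a}$ and contains the core. Within $Z_{i,a}$, gates of higher rank contain those of lower rank.
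\item[(T4)] For each color, the length of $[3,D)$ occupied by that color is the same in all tracks.
\end{enumerate}
\end{claim}
\begin{proof}
A \emph{port} is a set of distinct points, one per track, and so it orders the tracks. A \emph{step} joins a port to a port lying entirely to its right, using one tile per track. In a \emph{plain} step all tiles have one color and the order is reversed, so the tiles are nested. A \emph{mixed} step is like a plain step of color $3$, except that one track uses color $2$ and may take any position in the new order.

In a sequence of steps, only tiles of the same step or of consecutive steps overlap. So tiles of equal color are nested or disjoint, provided that consecutive steps share no color. By alternating mixed steps with plain steps of color $1$, we can reposition the tracks one at a time. Thus any port can be \emph{linked} to any port on its right. The first and last steps of a link can be taken plain, with prescribed colors.

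Lay out the following parts from left to right:
\begin{itemize}
\item the first tiles, ending in a port $Q^0$ that lists the tracks with $z=1$ first;
\item six plain steps of colors $1,2,3,1,2,3$, leading from $Q^0$ through ports $Q^1,\dots,Q^6$;
\item the gates of players 1, 2 and 3, nested as in (T2) and (T3), with distinct endpoints;
\item the last tiles, starting from a port that lists the tracks with an alarm last.
\end{itemize}
Fill the gaps with links. Choose their end colors so that consecutive tiles differ in color. Moreover, let the $i$-th gates, the step entering them and the step leaving them have three different colors. This gives (T1)--(T3).

For (T4), we adjust $Q^1,Q^2,Q^4,Q^5$. They contribute $Q^1_o+Q^4_o$ to the length of color $1$ in track $o$, and $-(Q^2_o+Q^5_o)$ to that of color $3$. The two ports in each sum have opposite orders. Every function on a finite ordered set is the sum of a strictly increasing and a strictly decreasing function. So we can choose the relative positions within these ports to equalize colors $1$ and $3$, and hence color $2$. We then translate ports and later parts to the right to make room, which affects all tracks equally.
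\end{proof}

{\bf The game.} Let $T=D+7$. The ten movable jobs are as follows.
\begin{itemize}
\item Each player $i$ has a \emph{selector} of length $1$ and weight $2000$, with window $Z_i$.
\item Players 1 and 2 have \emph{clocks} $[x,x+1)$ and $[y+1,y+2)$, with $x,y\in[0,1]$, each of weight $2000$. They are disjoint if and only if $x\le y$.
\item Players 1 and 2 have the jobs of $G_0$, with window $[D,D+7)$. Their total weight is $143$.
\end{itemize}
Every tile is a job that fills its window. To define the weights of the tiles, let $\tilde U_i(o)=U_i(o)$ if $o$ has rank $3$. Otherwise, let $\tilde U_i(o)=-200$ if $o_i=\bot$, and $\tilde U_i(o)=1$ if $o_i\neq\bot$.

The \emph{value} of a tile $I$ is $\Lambda|I\cap[3,D)|$, plus a bonus if $I$ is a gate. The bonus of the $i$-th gate of $o$ is $\tilde U_i(o)-2000z$ for $i=1,2$, and $\tilde U_3(o)+1000z$ for $i=3$. The weight of a tile is its value minus the values of the maximal tiles of its color strictly inside it. Thus the tiles of that color contained in $I$, including $I$, together weigh exactly the value of $I$. Each tile has an endpoint in $(3,D)$ that no other tile of its color has. So all weights are positive for large $\Lambda$.

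{\bf The machine's choice.} If the machine covers a tile, it covers all tiles of that color inside it. The maximal covered tiles are disjoint. The covered weight is therefore $\Lambda$ times the length that they occupy in $[3,D)$, plus a term bounded independently of $\Lambda$. For a large, computable $\Lambda$, they must occupy all of $[3,D)$. By (T1), they then form a track.

Call a track \emph{valid} if its gates contain the three selectors and $z\le\one[x\le y]$. Along with a valid track, the machine covers the selectors, and both clocks if $z=1$. It can cover jobs of $G_0$ only if $o_3$ is an alarm. By (T4), there are constants $C_i$ such that a valid track gives player $i$ the utility
\begin{equation}\label{eq:pay}
C_i+\tilde U_i(o)+1000z\cdot\one[i=3]+\one[o_3\text{ is an alarm}]\cdot u^0_i .
\end{equation}
Here $u^0_i$ is the utility in $G_0$, and $u^0_3=0$. For an invalid track, the covered weight is at least $2000$ below the sum of these expressions.

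The sum $\sum_i\tilde U_i(o)$ equals $-600,-399,-198$ for ranks $0,1,2$, and lies in $[0,3]$ for rank $3$. The track $(\bot,\bot,\bot,\one[x\le y])$ is always valid. Comparing these numbers, the machine chooses a valid track with $z=\one[x\le y]$, and among these one of maximum rank.

If selector $i$ lies in $Z_{i,a}$, define its label as $a_i=a$. Otherwise, give it a fixed arbitrary label $a_i$. The chosen track $o$ has three properties.
\begin{enumerate}
\item[(P1)] We have $o_i\in\{a_i,\bot\}$, and $o$ is determined by the selectors and clocks. The first part follows from (T3). For the second, two different valid tracks with the same rank and the same $z$ could be merged, taking $a_i$ wherever either has it. The merged track has higher rank, so it is valid by (T3).
\item[(P2)] If selector $i$ occupies a core, then $o_i=a_i$. Otherwise, replacing $\bot$ by $a_i$ would give a valid track of higher rank.
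\item[(P3)] If $o_i\ne\bot$, moving selector $i$ to the core of $Z_{i,a_i}$ does not change $o$. Indeed, $o$ stays valid. Any track of higher rank that is valid after the move has an $i$-th gate containing that of $o$, so it was valid before.
\end{enumerate}

{\bf Equilibria.} Assume that $\Gamma$ has a quiet NE. Play it in $G$, with the selectors on the corresponding cores and the jobs of $G_0$ anywhere. If player $i$ deviates, the other labels are read correctly by (P2). The deviator gets nothing from $G_0$, since either $i=3$ or $o_3$ is silent. By (P1), it gains at most as much as by deviating to its new label and time in $\Gamma$. The term $1000z$ plays no role, because player 3 cannot affect it. So this profile is a mixed NE of $G$.

Conversely, take a mixed NE of $G$. Suppose that player $i$ always moves its selector to the core of its label. By (P3), nothing changes when $o_i\ne\bot$. When $o_i=\bot$, the player gains at least $200-143$, by (P2) and \eqref{eq:pay}. Hence $o=(a_1,a_2,a_3,\one[x\le y])$ almost surely.

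The event that $a_3$ is an alarm is independent of the strategies of players 1 and 2. By (P1), the jobs of $G_0$ do not influence the track. If alarms had positive probability, the distributions of these jobs would therefore form a mixed NE of $G_0$, contradicting Theorem \ref{thm:none}. So $a_3$ is almost surely silent.

Finally, player $i$ can imitate any deviation in $\Gamma$ with its selector on a core. Then $o_i\ne\bot$, so $\tilde U_i(o)$ is either the utility of the deviation in $\Gamma$ or $1$, which is no smaller. The last term of \eqref{eq:pay} is zero in equilibrium and never negative. A beneficial deviation in $\Gamma$ would thus be beneficial in $G$. Hence the labels and times form a quiet NE of $\Gamma$.
\end{proof}

\section{Conclusion and Directions for Future Work}
For interval scheduling games with rational data, randomization restores stability when at most one player is not simple, and it can fail to do so when two are. With three players, release times and due dates, no algorithm can recognize the games that have a mixed NE.

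The main open question is whether existence is decidable in $\G_{basic}$. Our reduction uses windows to hold the tiles in place, and without them a player could stack its jobs. The case of two players is also open, even with windows. The third color serves several purposes in our construction, including raising the alarms and reordering the tracks. It would also be interesting to determine the complexity of computing the equilibria of Theorem \ref{thm:simple}, and the least $\eps$, as a fraction of the total weight, for which an $\eps$-NE always exists.

\end{document}
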